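\documentclass[preprint,authoryear,11pt,times]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\var{\mathbb{V}\mathrm{ar}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\stackrel{d}{\to}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{frontmatter}

\title{A short proof of the double asymptotics for the chi-square statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rempa{\l}a and Weso{\l}owski showed that Pearson's statistic for $n$ observations in $m_n\to\infty$ classes has a Poisson, Gaussian or degenerate limit, depending on the limit of $n/\sqrt{m_n}$. We derive all three cases from one approximate differential equation for a characteristic function. The proof uses only second moments and does not need the extra moment assumption of the original Gaussian theorem.
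\end{abstract}

\end{frontmatter}

\section{Preliminaries}

With a fixed number of classes, the goodness-of-fit statistic of \citet{Pearson} is asymptotically chi-square. When the number of classes grows with the sample size, \citet{RW} found that, under the variance condition (C) below, there are three regimes: Poissonian, Gaussian and degenerate. They treat the regimes separately, using the conditional Poisson limit theorem of \citet{BKS}, the martingale central limit theorem, and the inequalities of Rosenthal, Marcinkiewicz--Zygmund and von Bahr--Esseen. In this note we obtain all three from a single elementary computation.

For each $n\ge2$ let $X_1,\ldots,X_n$ be iid with
$$
\P(X_1=x)=p(x)>0,\qquad x=1,\ldots,m,\qquad 2\le m<\infty .
$$
The sample, the law $p=p_n$ and the number of classes $m=m_n$ all depend on $n$, and we suppress this index. Pearson's statistic is
$$
\chi_n^2=n\sum_{x=1}^m\frac{(\hat p(x)-p(x))^2}{p(x)},\qquad
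\hat p(x)=\frac1n\sum_{k=1}^n I(X_k=x).
$$
Put
$$
g(x,y)=\frac{I(x=y)}{p(x)}-1,\qquad q(x)=\frac1{p(x)}-m,\qquad V=\var\,\frac1{p(X_1)} .
$$
The kernel $g$ is symmetric, $g(x,x)=m-1+q(x)$, and
\begin{equation}\label{cent}
\E\,g(x,X_1)=0\ \text{ for every }x,\qquad \E\,q(X_1)=0,\qquad \E\,q(X_1)^2=V .
\end{equation}
Expanding the square gives $n\chi_n^2=\sum_{j,k}g(X_j,X_k)$, that is,
\begin{equation}\label{deco}
\chi_n^2=m-1+\frac{2D+L}{n},\qquad
D=\sum_{1\le j<k\le n}g(X_j,X_k),\qquad L=\sum_{k=1}^n q(X_k).
\end{equation}
Up to centering, this is the decomposition of \citet{RW}. Their standing assumption, which makes $L$ negligible, is
\begin{equation}\tag{C}
\frac{V}{nm}\to0 .
\end{equation}
In the Gaussian regime they also assume that
\begin{equation}\tag{M}
\sup_n\,m^{-(1+\delta)}\,\E\,p(X_1)^{-(1+\delta)}<\infty\quad\text{for some }\delta>0 .
\end{equation}
We shall not use (M).

Section~2 contains the theorem and its complete proof. Section~3 gives examples, credits earlier work, and treats a case in which (C) fails. The only outside tools are the three textbook facts stated in the appendix. All limits are as $n\to\infty$ with $m\to\infty$, and $\dto$ denotes convergence in distribution.

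\section{Poissonian and Gaussian asymptotics}

The following statement contains Theorems 2.1 and 2.2 of \citet{RW} and their remark on the case $\lambda=0$.

\begin{theorem}\label{main}
Assume that {\rm(C)} holds and $n/\sqrt m\to\lambda\in[0,\infty]$. Then
$$
\frac{\chi_n^2-m}{\sqrt{2m}}\dto\xi_\lambda:=
\begin{cases}
\frac{\sqrt2}{\lambda}Z-\frac{\lambda}{\sqrt2},\quad Z\sim\mathrm{Pois}\big(\frac{\lambda^2}{2}\big), & \text{if }0<\lambda<\infty,\\[3pt]
N\sim\mathrm{Norm}(0,1), & \text{if }\lambda=\infty,\\[3pt]
0, & \text{if }\lambda=0.
\end{cases}
$$
\end{theorem}

The idea is that making two observations equal shifts $D$ by about $m-1$. Such a shift under size biasing is the characteristic property of a Poisson law on a lattice of that span.

\begin{proof}
Set
$$
\sigma^2=\binom n2(m-1),\qquad T=\frac D\sigma,\qquad a=\frac{m-1}{\sigma}=\sigma\Big/\binom n2 .
$$
By \eqref{deco},
\begin{equation}\label{red}
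\frac{\chi_n^2-m}{\sqrt{2m}}=\sqrt{\frac{(n-1)(m-1)}{nm}}\;T+\frac{L/n-1}{\sqrt{2m}} .
\end{equation}
The last term has second moment $(V/n+1)/(2m)$, which tends to zero by (C). So it suffices to prove $T\dto\xi_\lambda$. Let $\varphi(t)=\E\,e^{\ii tT}$.

\medskip\noindent\emph{Step 1: make two observations equal.}
Averaging over $X_2$ with the weight $I(X_1=X_2)/p(X_1)$ sets $X_2$ equal to $X_1$. Thus, for any function $F$ of the sample,
\begin{equation}\label{bias}
\E\,[g(X_1,X_2)F]=\E\,F^*-\E\,F,
\end{equation}
where $F^*$ is $F$ evaluated at $(X_1,X_1,X_3,\ldots,X_n)$. Taking $F=g(X_1,X_2)$ gives $\E\,g(X_1,X_2)^2=m-1$. Taking $F=e^{\ii tT}$ and using the symmetry of $T$ gives
\begin{equation}\label{der}
\varphi'(t)=\frac{\ii}{\sigma}\binom n2\,\E\,\big[g(X_1,X_2)e^{\ii tT}\big]
=\frac{\ii}{a}\big(\E\,e^{\ii tT^*}-\varphi(t)\big).
\end{equation}

\medskip\noindent\emph{Step 2: remove those two observations.}
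Let $T_0=\sigma^{-1}\sum_{3\le j<k\le n}g(X_j,X_k)$. Then $T=T_0+A/\sigma$ and $T^*=T_0+a+B/\sigma$, where
\begin{align*}
A&=g(X_1,X_2)+\sum_{k=3}^n g(X_1,X_k)+\sum_{k=3}^n g(X_2,X_k),\\
B&=q(X_1)+2\sum_{k=3}^n g(X_1,X_k).
\end{align*}
By \eqref{cent}, both $A$ and $B$ have conditional mean zero given $X_3,\ldots,X_n$. Also by \eqref{cent}, the terms within each are orthogonal, since in a product of two distinct terms some $X_k$ occurs just once, as an argument of $g$. Hence
$$
\E A^2=(2n-3)(m-1),\qquad \E B^2=V+4(n-2)(m-1).
$$
As $T_0$ is a function of $X_3,\ldots,X_n$, we have $\E\,[e^{\ii tT_0}A]=\E\,[e^{\ii tT_0}B]=0$. The inequality $|e^{\ii y}-1-\ii y|\le y^2/2$ therefore gives
\begin{equation}\label{tay}
\big|\varphi(t)-\E\,e^{\ii tT_0}\big|\le\frac{t^2\,\E A^2}{2\sigma^2},\qquad
\big|\E\,e^{\ii tT^*}-e^{\ii ta}\,\E\,e^{\ii tT_0}\big|\le\frac{t^2\,\E B^2}{2\sigma^2}.
\end{equation}
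So replacing $\E\,e^{\ii tT^*}$ by $e^{\ii ta}\varphi(t)$ in \eqref{der} costs at most $t^2(\E A^2+\E B^2)/(2a\sigma^2)$. Since $2a\sigma^2=2(m-1)\sigma\ge n(m-1)^{3/2}$, we obtain
\begin{equation}\label{ode}
\Big|\varphi'(t)-\frac{\ii}{a}\big(e^{\ii ta}-1\big)\varphi(t)\Big|\le\eps t^2,\qquad
\eps:=\frac{V+6n(m-1)}{n(m-1)^{3/2}} .
\end{equation}
By (C), $\eps=O(m^{-1/2})\to0$.

\medskip\noindent\emph{Step 3: integrate.}
Let
$$
\psi_a(t)=\frac{e^{\ii ta}-1-\ii ta}{a^2},
$$
so that $e^{\psi_a}$ is the characteristic function of $aZ-1/a$ with $Z\sim\mathrm{Pois}(a^{-2})$. We have $\psi_a'(t)=\frac{\ii}{a}(e^{\ii ta}-1)$ and $|\psi_a(t)|\le t^2/2$, so \eqref{ode} yields $|(\varphi e^{-\psi_a})'(t)|\le\eps t^2e^{t^2/2}$. Integrating from $0$ to $t$ and using $|e^{\psi_a}|\le1$, we get
\begin{equation}\label{bound}
\big|\varphi(t)-e^{\psi_a(t)}\big|\le\eps\,|t|^3e^{t^2/2}\to0 .
\end{equation}
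Finally, $a\sim\sqrt{2m}/n$. If $0<\lambda<\infty$, then $a\to\sqrt2/\lambda$ and $\psi_a(t)\to\psi_{\sqrt2/\lambda}(t)$. If $\lambda=\infty$, then $a\to0$ and $\psi_a(t)\to-t^2/2$. If $\lambda=0$, then $a\to\infty$ and $\psi_a(t)\to0$. In each case $\varphi(t)\to\E\,e^{\ii t\xi_\lambda}$, and L\'evy's continuity theorem completes the proof.
\end{proof}

\section{Discussion}

The inequality in \eqref{bound} holds for all $n,m\ge2$ and all $p$. It compares $T$ with a standardized Poisson variable in every regime, and the three limits in Theorem~\ref{main} are just the possible limits of that variable. For the uniform distribution $V=0$, so (C) is automatic and $\eps=6/\sqrt{m-1}$ whatever the sample size. The next example shows that dropping (M) enlarges the scope of the Gaussian statement.

\begin{example}
For $n\ge3$ let $m=\lceil\log n\rceil$ and $p(1)=1/n$, with the other classes equally likely. Then $V\le\sum_x 1/p(x)\le n+2m^2$, so (C) holds and Theorem~\ref{main} gives a normal limit. Condition (M) fails for every $\delta>0$, because $\E\,p(X_1)^{-(1+\delta)}\ge n^{\delta}$.
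\end{example}

We turn to earlier work. Normal limits with a growing number of classes go back to \citet{Tumanyan}, \citet{Steck}, \citet{Holst} and \citet{Morris}. Steck also found the Poisson and degenerate limits for equally likely classes. The trichotomy under (C) is due to \citet{RW}, who review this older literature.

Later papers treat the Gaussian and Poisson limits by separate arguments. On the Gaussian side, \citet{PS} and \citet{CLQ} use martingale methods, \citet{XZW} use a central limit theorem for high-dimensional quadratic forms, and \citet{Dobler} obtains Wasserstein bounds from exchangeable pairs. Some of these results hold under very general conditions, and we claim no priority for the removal of (M). \citet{Kim} studies weighted versions of $D$, with one theorem for the Poisson limit and another, under fourth-moment conditions, for the Gaussian limit. \citet{RW2} extend the Poisson limit to power divergence statistics. \citet{Daly} gives Kolmogorov bounds for those statistics when, among other conditions, $(n+1)\max_xp(x)<4$. For equally likely classes with $m$ of order $n^\alpha$, his Poisson approximation also yields normality when $3/2<\alpha<2$.

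The devices used in Section~2 are known. For uniform $p$, the statistic $D$ is an affine function of the number of coincident pairs in the birthday problem. Stein's method gives both Poisson \citep[Theorem 5.G]{BHJ} and normal \citep{Fang} approximations for that count. Moving one observation into the class of another, as in \eqref{bias}, is the usual size-bias coupling for it; see \citet[Section 3.4]{LX}, who credit \citet{CDM}. Size biasing in normal approximation is developed by \citet{GR}. Proving a limit theorem through a differential equation for the characteristic function is the method of \citet{Tikhomirov}; see \citet{AH} for infinitely divisible limits. The estimate \eqref{tay} is a replacement step in the manner of \citet{Lindeberg}.

What this note adds is their combination for Pearson's kernel. The weight $1/p$ makes \eqref{bias} exact for every $p$. It also makes both $T$ and $T^*-a$ conditionally centered perturbations of the same variable $T_0$. The first-order errors then vanish, and only two variances have to be computed.

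We close with the case in which $V/(nm)$ has a finite positive limit, which \citet{RW} leave aside. Here $L$ is no longer negligible, but the same computation shows that it is asymptotically independent of $D$.

\begin{prop}\label{ind}
Assume that $V=O(nm)$, $n/\sqrt m\to\lambda\in[0,\infty]$ and $L/(n\sqrt{2m})\dto Y$. Then $(\chi_n^2-m)/\sqrt{2m}\dto\xi_\lambda+Y$, where $\xi_\lambda$ and $Y$ are independent.
\end{prop}

\begin{proof}
Fix $u\in\mathbb R$ and repeat Steps 1--3 with $\varphi(t)=\E\,e^{\ii(tT+uL/\sigma)}$. Formula \eqref{der} holds with $tT^*+uL^*/\sigma$ in place of $tT^*$. In Step 2, replace $tT_0$ by $tT_0+(u/\sigma)\sum_{k\ge3}q(X_k)$, and replace $tA$ and $tB$ by
$$
tA+u\big(q(X_1)+q(X_2)\big)\qquad\text{and}\qquad tB+2u\,q(X_1).
$$
These two variables again have conditional mean zero given $X_3,\ldots,X_n$. Their second moments add up to at most $2t^2(\E A^2+\E B^2)+12u^2V$. Thus \eqref{ode} holds with $12\eps(t^2+u^2)$ on the right, and still $\eps\to0$. Step 3 now gives
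$$
\big|\varphi(t)-e^{\psi_a(t)}\varphi(0)\big|\le12\,\eps\,|t|\,(t^2+u^2)\,e^{t^2/2}\to0 .
$$
Since $2\sigma\sim n\sqrt{2m}$, we have $\varphi(0)\to\E\,e^{2\ii uY}$. Hence $(T,L/\sigma)\dto(\xi_\lambda,2Y)$ with independent coordinates, and \eqref{red} finishes the proof.
\end{proof}

\begin{example}
Let $n/\sqrt m\to\infty$. Give each of $\lfloor\sqrt{2m}\rfloor$ rare classes probability $1/(n\sqrt{2m})$, and let the other classes be equally likely. The rare classes have total mass $w\sim1/n$, and $q$ takes two values differing by $\Delta\sim n\sqrt{2m}$. Thus $V=\Delta^2w(1-w)\sim2nm$ and $L=\Delta(K-nw)$, where $K\sim\mathrm{Binom}(n,w)$ counts the rare observations. By Proposition~\ref{ind}, the limit of $(\chi_n^2-m)/\sqrt{2m}$ is $N+Z-1$, with independent $N\sim\mathrm{Norm}(0,1)$ and $Z\sim\mathrm{Pois}(1)$. In particular, (C) cannot be weakened to $V=O(nm)$ in Theorem~\ref{main}.
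\end{example}

\appendix
\section{Standard tools}

The following facts can be found in \citet[Sections 25, 26 and 29]{Billingsley}.

\medskip\noindent\textbf{L\'evy's continuity theorem.} Random vectors $W_n$ in $\mathbb R^d$ converge in distribution to $W$ if and only if $\E\,e^{\ii\langle t,W_n\rangle}\to\E\,e^{\ii\langle t,W\rangle}$ for every $t\in\mathbb R^d$.

\medskip\noindent\textbf{Slutsky's lemma.} If $W_n\dto W$, the constants $c_n$ tend to $1$, and $R_n\to0$ in probability, then $c_nW_n+R_n\dto W$.

\medskip\noindent\textbf{Taylor's inequality.} For all real $y$, $|e^{\ii y}-1-\ii y|\le y^2/2$.

\begin{thebibliography}{99}
\bibitem[Pearson(1900)]{Pearson}
Pearson, K., 1900. On the criterion that a given system of deviations from the probable in the case of a correlated system of variables is such that it can be reasonably supposed to have arisen from random sampling. Philos. Mag. 50, 157--175.
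\end{thebibliography}

\end{document}
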